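# Straightening Function Space Flow Matching with Acute Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Functional Flow Matching (kFFM) pairs Gaussian prior draws with data functions by entropic optimal transport (OT) under a kernel-induced cost. Bounded kernels keep this problem well conditioned, but they may lose the property that motivates OT pairing: training paths that do not cross. We determine which kernels retain it. A kernel admits a non-crossing optimal plan for every data distribution if and only if it is *acute*, meaning that its feature map sends translates of a segment to chords with nonnegative inner product. The signature kernel and all nonconstant stationary kernels fail this test. For the RBF kernel, some two-point dataset has an irreducible training loss bounded away from zero over all batch sizes and regularizations. Boundedness and infinite dimension are not the obstruction. The arcsine kernel is bounded, characteristic and strictly acute on every separable Hilbert space, and its optimal plan is a map that one Euler step reproduces exactly. For its entropic plan and data in a Sobolev ball, we find the exact worst-case order of the irreducible loss at every time, including a phase transition in the regularity of the data.

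## 1 Introduction

Flow matching regresses a velocity field on segments that join prior draws to data. Where two segments cross, the field must average their velocities, which leaves a loss that no network can remove. Pairing the endpoints by quadratic OT eliminates these crossings [2, 3]. For function-valued data, Xu, Markovich, Barancikova and Sun [1] replace the quadratic cost by a kernel-induced one, which can be bounded and can encode Sobolev or path geometry. They leave straightness outside their theory, giving the geometry of infinite-dimensional Gaussian measures as one reason.

Their construction raises a question: *which kernels straighten the flow, and can such a kernel be bounded?* The familiar straightening costs are strictly convex functions of the displacement, and these are never bounded. We show that the answer depends on one inequality, which is the same in every dimension. Our contributions are:

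1. We characterize the kernels whose optimal plans can always be chosen without crossings (Theorem 1). The RBF and signature kernels of [1] are not among them (Section 4).
2. We show that the arcsine kernel gives a unique, deterministic, straight coupling for every data distribution (Theorem 2). To our knowledge it is the first bounded cost shown to do so.
3. We determine the worst-case order of the irreducible loss under entropic regularization, with no logarithmic gap and no regularity assumption on the transport map (Theorem 3). This gives a resolution-independent guarantee for one-step sampling.

## 2 Background

Let $\mathcal F$ be a separable real Hilbert space, such as a Sobolev space or a space of grid functions. The prior $\mu=\mathcal N(0,C_0)$ is fixed throughout. Its covariance has an orthonormal eigenbasis $(e_j)$ with summable eigenvalues $\lambda_j>0$, and we write $x_j=\langle x,e_j\rangle$. The data measure is $\nu$. Appendix A lists the standard results we use.

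### 2.1 Flow Matching in Function Space

Fix $\sigma_{\min}\in(0,1)$ and put $\sigma_t=1-(1-\sigma_{\min})t$. For a coupling $\pi\in\Pi(\mu,\nu)$ and $(X,Y)\sim\pi$, the training path and its velocity are
$$G_t=\sigma_tX+tY,\qquad U=Y-(1-\sigma_{\min})X.$$
When $\nu$ has a second moment, the best velocity field is $v_t(G_t)=\mathbb E[U\mid G_t]$. Its losses are
$$V_t(\pi)=\mathbb E\|U-v_t(G_t)\|^2,\qquad V(\pi)=\int_0^1V_t(\pi)\,dt.$$
Following [4], we call $V$ the *floor*. A coupling is *straight* if $V(\pi)=0$.

Let $\mathcal E_s(\pi)=\mathbb E\|Y-\mathbb E[Y\mid X+sY]\|^2$. Since $U=(Y-(1-\sigma_{\min})G_t)/\sigma_t$, the substitution $s=t/\sigma_t$ gives
$$V_t=\sigma_t^{-2}\mathcal E_s,\qquad V=\int_0^{1/\sigma_{\min}}\mathcal E_s\,ds.\tag{1}$$

Time zero controls the one-step Euler sampler. Because $G_1=X+U$,
$$W_2^2\big(\mathrm{Law}(X+v_0(X)),\,\mathrm{Law}(G_1)\big)\le V_0(\pi).\tag{2}$$
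In infinite dimensions $V=0$ does not imply $V_0=0$. For example, if $\nu$ has two atoms whose difference lies outside the Cameron–Martin space, independent pairing has $\mathcal E_s=0$ for all $s>0$, but $\mathcal E_0>0$. Theorems 2 and 3 therefore treat every time separately.

### 2.2 Kernel-based Optimal Transport

A *kernel* is a continuous symmetric positive-definite function $\kappa$ on $\mathcal F\times\mathcal F$. Its feature map $\phi$ defines the cost $c_\kappa(x,y)=\|\phi(x)-\phi(y)\|^2$. An *optimal plan* minimizes $\int c_\kappa\,d\pi$ over $\Pi(\mu,\nu)$.

For bounded $\kappa$ and $\epsilon>0$, the *entropic plan* $\pi_\epsilon$ minimizes
$$\int c_\kappa\,d\pi+\epsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu).$$
kFFM solves this problem between independent empirical measures $\mu_b,\nu_b$ of $b$ samples each. The expectation $\pi_{b,\epsilon}\in\Pi(\mu,\nu)$ of the resulting plan is the law of a training pair. We set $\pi_{\infty,\epsilon}=\pi_\epsilon$.

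## 3 Functional Flow Matching with Acute Kernels

### 3.1 Coupling with Acute Kernels

Distinct pairs $(x,y)$ and $(x',y')$ cross at time $t>0$ exactly when $x-x'=s(y'-y)$, where $s=t/\sigma_t$. Exchanging their targets lowers the cost by
$$c_\kappa(x,y)+c_\kappa(x',y')-c_\kappa(x,y')-c_\kappa(x',y)=2\langle\phi(x)-\phi(x'),\,\phi(y')-\phi(y)\rangle.\tag{3}$$
The right side compares the images of two parallel segments.

**Definition 1 (Acute kernel).** A kernel is *acute* if
$$\langle\phi(x+h)-\phi(x),\,\phi(y+h)-\phi(y)\rangle\ge0\qquad\text{for all }x,y,h\in\mathcal F.$$
It is *strictly acute* if the inequality is strict whenever $h\neq0$.

The linear kernel is strictly acute. Bounded examples come from features $\psi(\langle w,x\rangle+w_0)$ with $\psi$ bounded and increasing. The increment of such a feature along $h$ has the sign of $\langle w,h\rangle$ wherever it starts, so any average of the resulting rank-one kernels is acute. Gaussian weights and an error-function activation give, up to a constant factor, the *arcsine kernel* of Williams [5]:
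$$\kappa_{\rm as}(x,y)=\arcsin\frac{1+\langle x,y\rangle}{\sqrt{(2+\|x\|^2)(2+\|y\|^2)}}.$$
It needs the same inner products as the RBF kernel. Taking $\mathcal F=H^k$ supplies Sobolev geometry, and rescaling the norm supplies a bandwidth.

### 3.2 Theoretical Results for Hilbert and Sobolev Space

We first show that acuteness is necessary as well as sufficient. All proofs are in Appendix B.

**Theorem 1 (Characterization of straightening kernels).** *Let $\kappa$ be a kernel with $\int\kappa(x,x)\,d\mu<\infty$. The following are equivalent.*

1. *$\kappa$ is acute.*
2. *For every $\nu$ with $\int(\|y\|^2+\kappa(y,y))\,d\nu<\infty$, some optimal plan is straight.*
3. *For every $\nu$ supported on two points, some optimal plan is straight.*

*If $\kappa$ is strictly acute, every optimal plan in statement 2 is straight. For bounded $\kappa$, moreover:*

*(a) If $\kappa$ is strictly acute and $\nu$ has a second moment, then $V(\pi_{b,\epsilon})\to0$ as $b\to\infty$ and $\epsilon\to0$, at any relative speed.*

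*(b) If $\kappa$ is not acute, some $\nu$ supported on two points satisfies $\inf_{1\le b\le\infty,\ \epsilon>0}V(\pi_{b,\epsilon})>0$.*

The criterion does not involve the prior. Changing the Gaussian base measure therefore cannot repair a kernel that fails it. The next result shows that the criterion is compatible with the kernel properties sought in [1].

**Theorem 2 (A bounded kernel with exact one-step transport).** *The kernel $\kappa_{\rm as}$ is bounded, characteristic and strictly acute. For every Borel probability measure $\nu$, with no moment assumption, its optimal plan is unique and has the form $Y=T(X)$. There are Borel fields $v_t$ with $v_t(G_t)=U$ almost surely for each $t\in[0,1]$, so Euler's method is exact on every time grid. If $\nu$ has a second moment, then $V_t(\pi_{b,\epsilon})\to0$ for each $t\in[0,1]$ as $b\to\infty$ and $\epsilon\to0$.*

It remains to quantify the effect of regularization. For $a,R>0$ let
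$$B_R^a=\Big\{y:\sum_jj^{2a}y_j^2\le R^2\Big\}.$$

**Theorem 3 (Sharp entropic rate).** *Let $\dim\mathcal F=\infty$, $\kappa=\kappa_{\rm as}$ and $\lambda_j\asymp j^{-1-2\beta}$, with $a\ge\beta>0$. Define*
$$r(\epsilon)=\begin{cases}\epsilon^{2a/(1+a+\beta)},&a<\beta+1,\\ \epsilon\sqrt{\log(1/\epsilon)},&a=\beta+1,\\ \epsilon,&a>\beta+1.\end{cases}$$
*There are $c,C>0$, depending only on $a$, $R$ and $\mu$, such that for all $\epsilon\in(0,\tfrac12]$ and $t\in[0,1]$,*
$$c\,r(\epsilon)\ \le\ \sup_{\nu\in\mathcal P(B_R^a)}V_t(\pi_\epsilon)\ \le\ C\sigma_t^{-10}\,r(\epsilon).$$
*For each $\epsilon$, a single $\nu$ satisfies the lower bound at all times. Hence $\sup_\nu V(\pi_\epsilon)\asymp r(\epsilon)$ for fixed $\sigma_{\min}$. The upper bound holds for every $a>0$, and it holds with the same constant after projection onto any $\mathrm{span}(e_1,\dots,e_n)$.*

By (2), one Euler step has squared Wasserstein error at most $Cr(\epsilon)$, independently of the resolution and of $\sigma_{\min}$. The data measure may be discrete or otherwise singular.

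For $\mathcal F=H^k(\mathbb T^d)$ and a prior diagonal in the Fourier basis, $B_R^a$ is the $H^\alpha$ ball of [1], up to equivalent norms, with $a=(\alpha-k)/d$. Prior draws have critical Sobolev regularity $\alpha_0=k+d\beta$. The worst-case floor is thus linear in $\epsilon$ exactly when $\alpha>\alpha_0+d$. The Cameron–Martin assumption of [1] corresponds to $a\ge\beta+\frac12$ and allows all three regimes.

## 4 Examples

**Stationary kernels.** Suppose $\kappa(x,y)=k(x-y)$. Acuteness reads $2k(z)\ge k(z+h)+k(z-h)$, so $k$ is concave. Also $|k|\le k(0)$, and a bounded concave function on a vector space is constant. Theorem 1(b) therefore applies to the Euclidean and Sobolev RBF kernels at every bandwidth. The same argument rules out any kernel that is stationary and nonconstant along a single line.

**Signature kernels.** On $\mathcal F=H^1([0,1])$, the time-augmented signature kernel is continuous and satisfies $\kappa(x,x)\le\exp(2+2\|\dot x\|_{L^2})$. This bound is $\mu$-integrable, so Theorem 1 applies. On linear paths with slopes $p$ and $q$, the kernel equals $\sum_n(1+pq)^n/(n!)^2$.

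By Lemma 1 below, acuteness would make the difference between $q=1$ and $q=0$ nondecreasing in $p$. For $p<-1$, that difference is the Bessel function $J_0(2\sqrt{-1-p})$ minus a constant, which oscillates. Lifting the augmented paths by a Gaussian static kernel does not help: the resulting kernel is stationary and nonconstant on the line of constant paths.

**RBF pairing can leave the whole floor.** Take $\mathcal F=\mathbb R$, $\mu=\mathcal N(0,1)$ with density $\varphi$, unit bandwidth, and $\nu=\frac12(\delta_L+\delta_{L+1})$. The function $\kappa(x,L+1)-\kappa(x,L)$ is strictly decreasing for $x<L-1$. By Step 3 of Appendix B.2, the set sent to $L+1$ converges in measure to $\{x<0\}$ as $L\to\infty$.

Put $J(u,v)=\varphi(u)\varphi(v)/(\varphi(u)+\varphi(v))$. Formula (7) gives
$$\mathcal E_s(\text{RBF plan})\to\int_0^sJ(z,z-s)\,dz,\qquad \mathcal E_s(\mu\otimes\nu)=\frac12\int_{\mathbb R}J(z,z-s)\,dz.$$
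Both expressions integrate over $s>0$ to $\frac14\iint J$. Thus, as $L\to\infty$ and then $\sigma_{\min}\to0$, exact RBF transport has the same floor as independent pairing. The arcsine plan has floor zero for every $L$.

## 5 Related Work

Non-crossing for Lagrangian costs is classical [6, Chapters 7–8]. Liu, Gong and Liu [2] connect it to flow matching for strictly convex displacement costs, and Cai, Zhao and Liu [4] treat squared Riemannian distance. For quadratic cost on $\mathbb R^d$, Pooladian et al. [3] prove asymptotic straightness of minibatch OT. Chen and Levine [7] bound the floor by the excess quadratic cost and treat entropic minibatches. Li et al. [8] prove consistency of quadratic minibatch OT in Hilbert space. These works start from a given cost, whereas Theorem 1 characterizes the kernel costs for which straightness holds. On the real line, acuteness is the familiar supermodularity condition. Averaging one-dimensional features is analogous to Busemann's construction of metrics with straight geodesics.

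Carlier, Pegon and Tamanini [9] and Malamut and Sylvestre [10] obtain finite-dimensional rates for entropic plans, using Minty's parametrization of monotone sets. Step 3 of Appendix B.4 uses monotonicity in a similar spirit. In Hilbert space, closed forms are available for quadratic cost and Gaussian marginals [11]. Theorem 3 covers a bounded nonquadratic cost and arbitrary data in a Sobolev ball.

Our proofs borrow secondary minimization [12], the twist argument for Monge maps [6, Chapter 10], the covariance formula for derivatives of entropic maps [13], and the van Trees method [14].

## 6 Conclusion and Limitations

Kernel OT can straighten functional flow matching for all data precisely when the kernel is acute. This excludes nonconstant stationary kernels but allows bounded characteristic ones. The arcsine kernel is an explicit example, with a sharp entropic rate.

**Limitations.** The results concern exact regression fields, and we report no experiments. The negative results are worst-case and do not contradict the sample-quality gains in [1]. Theorem 3 concerns the population plan; for finite batches we prove convergence without a rate, and we do not model batchwise median normalization. The lower bound requires $a\ge\beta$, and the factor $\sigma_t^{-10}$ is not optimized.

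## Appendix A. Additional Technical Background

**(A1) Duality** [6, Theorem 5.10]. Let $c\ge0$ be continuous and bounded above by a sum of an $L^1(\mu)$ function and an $L^1(\nu)$ function. Optimal plans exist. There are upper semicontinuous integrable potentials $f,g$, with $f(x)=\inf_y[c(x,y)-g(y)]$, such that a coupling is optimal exactly when it is concentrated on the closed set
$$\Gamma=\{(x,y):f(x)+g(y)=c(x,y)\}.$$
In particular, exchanging the targets of two pairs in $\Gamma$ cannot lower their total cost.

**(A2) Monotonicity and stability.** For a lower semicontinuous cost with values in $[0,\infty]$ and finite optimal value, an optimal plan exists and is concentrated on a cyclically monotone Borel set [15, Theorem 6.1.4]. For a bounded continuous cost, the optimal value is weakly continuous in the marginals [6, Theorem 5.20].

**(A3) Entropic plans** [16]. For bounded $\kappa$ and $\gamma=2/\epsilon$,
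$$\frac{d\pi_\epsilon}{d(\mu\otimes\nu)}=p(x,y)=\exp\big(\gamma\kappa(x,y)-f(x)-g(y)\big)$$
with $f,g$ bounded. We define the potentials everywhere through $\int p(x,\cdot)\,d\nu=\int p(\cdot,y)\,d\mu=1$.

**(A4) Gaussian measures.** The measure $\mu$ has full support. By the Cameron–Martin theorem, it is equivalent to its translate by any finite combination of the $e_j$.

**(A5) The floor.** Both $V_t$ and $V$ are infima of regression losses over bounded continuous fields. Each such loss is linear and nonnegative in $\pi$. It is also weakly continuous on the compact set $\Pi(\mu,\nu)$, since fixed marginals with second moments give uniform integrability. Hence $V_t$ and $V$ are upper semicontinuous there, and $\pi\ge\delta\pi'$ implies $V(\pi)\ge\delta V(\pi')$.

## Appendix B. Technical Proofs

### B.1 Two Lemmas

**Lemma 1.** *If $\kappa$ is acute and $s>0$, then $\langle\phi(x+sh)-\phi(x),\phi(y+h)-\phi(y)\rangle\ge0$. The inequality is strict if $\kappa$ is strictly acute and $h\ne0$.*

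*Proof.* For $s=m/n$, divide both segments into steps $h/n$ and expand the inner product. Continuity gives all $s>0$. For strictness, split off an initial step $\min(1,s)h$ from each segment. The four resulting terms are nonnegative and one is positive. ∎

For $\kappa=\kappa_{\rm as}$, write $M(x,y;h)=\partial_u\partial_v\kappa(x+uh,y+vh)|_{u=v=0}$. The fundamental theorem of calculus gives
$$\langle\phi(x+sh)-\phi(x),\phi(y+h)-\phi(y)\rangle=\int_0^s\!\!\int_0^1M(x+uh,y+vh;h)\,dv\,du,\tag{4}$$
$$\langle h,\nabla_x\kappa(x,y+h)-\nabla_x\kappa(x,y)\rangle=\int_0^1M(x,y+vh;h)\,dv.\tag{5}$$

**Lemma 2.** *The function $\kappa=\kappa_{\rm as}$ is a smooth, bounded, strictly acute kernel with a $1$-Lipschitz feature map. It satisfies*
$$\frac{\|h\|^2}{2(1+\|x\|^2+\|y\|^2)^2}\le M(x,y;h)\le\|h\|^2.\tag{6}$$
*For $\partial\in\{\partial_{x_j},\partial_{y_j}\}$, we have $|\partial\kappa|\le\min(2,|x_j|+|y_j|)$ and $|\partial^2\kappa|\le5$.*

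*Proof.* We have $\kappa=\arcsin\langle\iota(x),\iota(y)\rangle$, where $\iota(x)=(1,x)/\sqrt{2+\|x\|^2}$ has norm less than one. The Taylor coefficients of $\arcsin$ are nonnegative, so $\kappa$ is positive definite. It is smooth, and $|\kappa|<2$.

In $\mathcal F\oplus\mathbb R^3$ put $\tilde x=(x,1,1,0)$, $\tilde y=(y,1,0,1)$ and $\tilde h=(h,0,0,0)$. Let
$$A=\|\tilde x\|^2,\qquad B=\|\tilde y\|^2,\qquad P=\langle\tilde x,\tilde y\rangle,\qquad D=AB-P^2.$$
Since $P^2\le(A-1)(B-1)$, we have $D\ge A+B-1$. Differentiation gives $\nabla_x\kappa=D^{-1/2}(y-Px/A)$ and
$$M=\frac{D\|h\|^2-B\langle x,h\rangle^2-A\langle y,h\rangle^2+2P\langle x,h\rangle\langle y,h\rangle}{D^{3/2}}.$$
The numerator is the Gram determinant of $\tilde x,\tilde y,\tilde h$. Hence
$$M=D^{-1/2}\operatorname{dist}\big(\tilde h,\operatorname{span}(\tilde x,\tilde y)\big)^2\le\|h\|^2.$$
For real $u,v$, Cauchy–Schwarz gives
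$$\|h\|^2\le(1+\|x\|^2+\|y\|^2)\big(\|h-ux-vy\|^2+u^2+v^2\big),$$
and the last factor is at most $\|\tilde h-u\tilde x-v\tilde y\|^2$. Together with $\sqrt D\le(A+B)/2\le2(1+\|x\|^2+\|y\|^2)$, this proves (6). Identity (4) now gives strict acuteness and the Lipschitz bound, and hence $|\partial\kappa|\le2$.

By symmetry it remains to treat $\partial=\partial_{x_j}$. The bounds $|P|\le\sqrt{AB}$ and $D\ge B$ give $|\partial\kappa|\le|x_j|+|y_j|$. Finally,
$$\partial^2\kappa=D^{-1/2}\Big(\frac{2Px_j^2}{A^2}-\frac{x_jy_j+P}{A}\Big)-D^{-3/2}(Bx_j-Py_j)\Big(y_j-\frac{Px_j}{A}\Big).$$
The first term is at most $4/\sqrt A<3$ in absolute value. In the second, $|Bx_j-Py_j|\le\|B\tilde x-P\tilde y\|=\sqrt{BD}$ and $|y_j-Px_j/A|\le2\sqrt B$. That term is therefore at most $2B/D\le2$ in absolute value. ∎

### B.2 Proof of the Characterization (Theorem 1)

Since $c_\kappa(x,y)\le2\kappa(x,x)+2\kappa(y,y)$, (A1) applies. If a plan is concentrated on a Borel set with no crossing pairs, then $(x,y)\mapsto x+sy$ is injective on that set for each $s>0$. Its inverse is Borel by the Lusin–Souslin theorem, so $\mathcal E_s=0$ and the plan is straight.

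**Step 1: Strictly acute kernels.** By (3) and Lemma 1, exchanging the targets of crossing pairs strictly lowers their cost. So $\Gamma$ contains no crossing pairs, and every optimal plan is straight.

**Step 2: Statement 1 implies statement 2.** Define $\tilde c=c_{\kappa_{\rm as}}$ on $\Gamma$ and $\tilde c=\infty$ elsewhere. By (A2), some coupling is concentrated on a $\tilde c$-cyclically monotone Borel set $\Gamma'\subset\Gamma$. This coupling is optimal for $c_\kappa$.

Suppose two pairs in $\Gamma'$ cross. By Lemma 1, exchanging their targets does not increase $c_\kappa$. Since $f(x)+g(y)\le c_\kappa(x,y)$ everywhere, both exchanged pairs lie in $\Gamma$. But the exchange strictly lowers $c_{\kappa_{\rm as}}$, a contradiction.

Statement 2 clearly implies statement 3.

**Step 3: Statement 3 implies statement 1.** Suppose Definition 1 fails at $(x_0,y_0,h)$. By continuity we may take $h$ to be a finite combination of the $e_j$. Put
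$$y_1=y_0+h,\qquad F=\kappa(\cdot,y_1)-\kappa(\cdot,y_0).$$
Then $F(x_0+h)<F(x_0)$. Choose $\theta$ strictly between these values with $\mu(F=\theta)=0$. The open sets $E_1=\{F>\theta\}$ and $E_0=\{F<\theta\}$ contain $x_0$ and $x_0+h$ respectively, so $m_i=\mu(E_i)>0$. Let $\nu=m_0\delta_{y_0}+m_1\delta_{y_1}$.

A coupling is described by $w(x)=\mathbb P(Y=y_1\mid X=x)$, subject to $\int w\,d\mu=m_1$. Its cost exceeds that of $w^*=\mathbf 1_{E_1}$ by
$$2\int F\,(w^*-w)\,d\mu=2\int|F-\theta|\,|w^*-w|\,d\mu.$$
Thus $w^*$ is the unique optimum, and every minimizing sequence converges to it in $L^1(\mu)$.

By (A4), the translate of $\mu$ by $sh$ has a density $\rho_s>0$ with respect to $\mu$. On the events $Y=y_0$ and $Y=y_1$, the variable $X+s(Y-y_0)$ has subprobability densities $q_0=1-w$ and $q_1=w(\cdot-sh)\rho_s$. Bayes' rule gives
$$\mathcal E_s=\|h\|^2\int\frac{q_0q_1}{q_0+q_1}\,d\mu,\tag{7}$$
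with $0/0=0$. This expression is $2\|h\|^2$-Lipschitz in $w\in L^1(\mu)$. For $w=w^*$ and $s$ near $1$, both densities are positive near $x_0+h$. By (1), the unique optimal plan has a positive floor $V^*$.

**Step 4: Convergence of the cost.** Let $\|\phi\|\le K$ and fix $\eta>0$. Choose a Borel map $\tilde\phi$ with finitely many values, say $n$, such that $\|\tilde\phi\|\le K$ and $\int\|\phi-\tilde\phi\|\,d(\mu+\nu)\le\eta$.

Take an optimal plan for $(\mu_b,\nu_b)$. On each product of level sets of $\tilde\phi$, replace it by the product of the conditional marginals, keeping the mass. This standard block approximation, also used in [1], preserves the marginals and the integral of $\|\tilde\phi(x)-\tilde\phi(y)\|^2$. Its KL divergence from $\mu_b\otimes\nu_b$ is at most $\log n$. Using it as a competitor gives
$$\int c_\kappa\,d\pi_{b,\epsilon}\le\mathbb E\min_{\pi\in\Pi(\mu_b,\nu_b)}\int c_\kappa\,d\pi+8K\eta+\epsilon\log n.$$
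Empirical measures converge weakly almost surely. By (A2) and bounded convergence, the cost of $\pi_{b,\epsilon}$ therefore tends to the optimal value as $b\to\infty$ and $\epsilon\to0$.

**Step 5: Parts (a) and (b).** In (a), every weak limit point is optimal by Step 4 and straight by Step 1. Now apply (A5).

For (b), take $\nu$ from Step 3 and let $\delta_\epsilon=\exp(-2\|c_\kappa\|_\infty/\epsilon)$. For any marginals, the entropic density satisfies
$$p(x,y)p(x',y')\ge\delta_\epsilon\,p(x,y')p(x',y).$$
Integrating in $(x',y')$ gives $p\ge\delta_\epsilon$. Also, for finite $b$, the whole data batch equals $y_i$ with probability $m_i^b$, and the batch plan is then $\mu_b\otimes\delta_{y_i}$. Therefore
$$\pi_{b,\epsilon}\ge\max\{\delta_\epsilon,\min(m_0,m_1)^b\}\,\mu\otimes\nu.$$
By (7), $V(\mu\otimes\nu)>0$. By (A5), any sequence with $V(\pi_{b,\epsilon})\to0$ must then have $\epsilon\to0$ and $b\to\infty$. Steps 3 and 4 give $V(\pi_{b,\epsilon})\to V^*>0$ along that sequence, a contradiction. ∎

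### B.3 Proof of Exact One-Step Transport (Theorem 2)

**Step 1: The kernel is characteristic.** Lemma 2 gives the other two kernel properties. Let $\rho$ be a difference of probability measures with $\iint\kappa_{\rm as}\,d\rho\,d\rho=0$, and put $\tau=\iota_\#\rho$. The odd Taylor coefficients of $\arcsin$ are positive, so $\int z^{\otimes n}\,d\tau=0$ for every odd $n$. Thus $\int\sin\langle w,z\rangle\,d\tau=0$ for all $w$.

By uniqueness of Fourier transforms, $\tau$ is invariant under $z\mapsto-z$. But $\tau$ is concentrated where the first coordinate is positive, so $\tau=0$. Since $\iota$ is a homeomorphism onto its image, $\rho=0$.

**Step 2: The plan is a map.** The cost is Lipschitz in $x$ uniformly in $y$, so the potential $f$ in (A1) is Lipschitz. By Lebesgue's theorem on lines and Fubini's theorem, all the derivatives $\partial_jf(x)$ exist for $\mu$-almost every $x$.

If $(x,y)\in\Gamma$, then $c_\kappa(\cdot,y)-f$ is minimal at $x$. Two partners $y,y'$ of such a point $x$ therefore satisfy $\nabla_x\kappa(x,y)=\nabla_x\kappa(x,y')$. By (5) and (6), $y=y'$. All optimal plans are thus concentrated on the same graph.

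**Step 3: Straightness.** The pair $(X,Y)$ is a Borel function of $G_t$: for $t>0$ by Step 1 of Appendix B.2, which uses no moments, and for $t=0$ by the preceding step. This defines $v_t$, and $G_t+(t'-t)v_t(G_t)=G_{t'}$. The last assertion follows from Step 4 of Appendix B.2 and (A5). ∎

### B.4 Proof of the Sharp Entropic Rate (Theorem 3)

**Notation.** Let $(X,Y)\sim\pi_\epsilon$, with $p$ and $\gamma$ as in (A3). The first derivatives of $\kappa$ are bounded and continuous, so we may differentiate the normalizations in (A3):
$$\partial_{x_j}\log p=\gamma\big(\partial_{x_j}\kappa-\mathbb E[\partial_{x_j}\kappa\mid X]\big),\qquad\partial_{y_j}\log p=\gamma\big(\partial_{y_j}\kappa-\mathbb E[\partial_{y_j}\kappa\mid Y]\big).\tag{8}$$
Constants below depend only on $a$, $R$ and $\mu$.

**Step 1: The effective dimension.** Put
$$S_n^2=\sum_{j\le n}j^{-2a}\lambda_j^{-1}\asymp\sum_{j\le n}j^{1+2\beta-2a}.$$
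Let $N\ge1$ be the largest integer with $\epsilon S_N\le S_1N^{-2a}$. Since $S_{N+1}\le CS_N$, maximality gives $\epsilon S_N\asymp N^{-2a}$. In the three regimes, $S_N$ has order $N^{1+\beta-a}$, $\sqrt{\log(N+1)}$ and $1$ respectively. Solving for $N$ yields
$$\epsilon S_N\asymp N^{-2a}\asymp r(\epsilon).\tag{9}$$

**Step 2: A weighted bound at time zero.** Let $Y'$ be a conditionally independent copy of $Y$ given $X$. Define
$$\Delta=Y-Y',\qquad\Xi=\nabla_x\kappa(X,Y)-\nabla_x\kappa(X,Y'),\qquad\omega(x)=2(1+R^2+\|x\|^2)^2,$$
and abbreviate $\omega=\omega(X)$. By (5) and (6), $\langle\Delta,\Xi\rangle\ge\|\Delta\|^2/\omega$. Since $\phi$ is $1$-Lipschitz, $\|\Xi\|\le\|\Delta\|$. The coordinates of $\Delta$ beyond $N$ have norm at most $2RN^{-a}$. Hence
$$\sum_{j\le N}\Delta_j\Xi_j\ge\frac{\|\Delta\|^2}{\omega}-2RN^{-a}\|\Delta\|\ge\frac{\|\Delta\|^2}{2\omega}-2R^2N^{-2a}\omega.$$

Let $T_j(x)=\int y_j\,p(x,y)\,d\nu(y)$. By (8), $\epsilon\,\partial_jT_j(X)=\mathbb E[\Delta_j\Xi_j\mid X]$. Multiplying the last display by $2\omega^3$ and taking expectations gives
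$$\mathbb E[\omega^2\|\Delta\|^2]\le2\epsilon\sum_{j\le N}\mathbb E[\omega^3\partial_jT_j]+4R^2N^{-2a}\,\mathbb E\omega^4.$$
All moments of $\omega$ are finite, and $|\partial_j\omega^3|\le12|X_j|\omega^3$. Gaussian integration by parts, followed by the Hölder and Jensen inequalities, gives
$$\mathbb E[\omega^3\partial_jT_j]=\mathbb E\Big[T_j\Big(\frac{X_j\omega^3}{\lambda_j}-\partial_j\omega^3\Big)\Big]\le C\lambda_j^{-1/2}(\mathbb EY_j^2)^{1/2}.$$
By Cauchy–Schwarz, the sum over $j\le N$ is at most $CRS_N$. Using (9),
$$\mathbb E[\omega^2\|\Delta\|^2]\le Cr(\epsilon).\tag{10}$$
In particular, $\mathcal E_0=\frac12\mathbb E\|\Delta\|^2\le Cr(\epsilon)$.

**Step 3: Transfer to positive times.** Let $\pi_x=p(x,\cdot)\,\nu$ and $\bar\phi(x)=\int\phi\,d\pi_x$. For all $x,x'$,
$$\gamma\langle\phi(x)-\phi(x'),\bar\phi(x)-\bar\phi(x')\rangle=\mathrm{KL}(\pi_x\|\pi_{x'})+\mathrm{KL}(\pi_{x'}\|\pi_x)\ge0.\tag{11}$$
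Fix $s>0$, and let $(X^*,Y^*)$ be a conditionally independent copy of $(X,Y)$ given $X+sY$. Put $h=Y^*-Y$, so that $X-X^*=sh$.

Every point of the segment $[X^*,X]$ has norm at most $\min(\|X\|,\|X^*\|)+2sR$. With $K_s=(2+8s^2)^2$, formulas (4) and (6) give
$$\langle\phi(X)-\phi(X^*),\phi(Y^*)-\phi(Y)\rangle\ge\frac{s\|h\|^2}{K_s\min(\omega(X),\omega(X^*))}.$$
Write $\zeta=\phi(Y)-\bar\phi(X)$ and $\zeta^*=\phi(Y^*)-\bar\phi(X^*)$. By (11), the left side is at most
$$\langle\phi(X)-\phi(X^*),\zeta^*-\zeta\rangle\le s\|h\|(\|\zeta\|+\|\zeta^*\|).$$
Therefore $\|h\|\le K_s\big(\omega(X)\|\zeta\|+\omega(X^*)\|\zeta^*\|\big)$. Since $\mathbb E[\|\zeta\|^2\mid X]\le\frac12\mathbb E[\|\Delta\|^2\mid X]$, estimate (10) yields
$$\mathcal E_s=\tfrac12\mathbb E\|h\|^2\le2K_s^2\,\mathbb E[\omega^2\|\zeta\|^2]\le CK_s^2\,r(\epsilon).$$
As $K_s\le100\sigma_t^{-4}$, formula (1) proves the upper bound. We have not used $a\ge\beta$. After a coordinate projection, the sums and the moments of $\omega$ only decrease, so the same constant works.

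**Step 4: A hard data distribution.** Assume $a\ge\beta$. For $j\le N$ put
$$\eta_j=c_0\,j^{-2a}\lambda_j^{-1/2}/S_N.$$
Summing over $j/2\le i\le j$ shows that $S_N\ge S_j\ge c\,j^{1+\beta-a}$. Hence $\eta_j/\sqrt{\lambda_j}\le Cc_0\,j^{\beta-a}$. For a small constant $c_0\le R$, we obtain
$$\eta_j\le\sqrt{\lambda_j},\qquad\eta_j\sqrt{\lambda_j}\ge\frac{c_0\epsilon}{S_1},\qquad\sum_{j\le N}j^{2a}\eta_j^2=c_0^2,\qquad\sum_{j\le N}\frac{\eta_j}{\sqrt{\lambda_j}}=c_0S_N.\tag{12}$$
Let $\nu$ be the law of $\sum_{j\le N}\eta_j\xi_je_j$, where the $\xi_j$ are independent with density $\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. Then $\nu\in\mathcal P(B_R^a)$. This density vanishes at the endpoints and has Fisher information $10$.

**Step 5: Fisher information of the plan.** Fix $j\le N$ and $\partial\in\{\partial_{x_j},\partial_{y_j}\}$. Let $\ell$ be the logarithmic derivative of the marginal density of the corresponding coordinate. In both cases $\mathbb E\ell^2\le10/\eta_j^2$, by (12). Put $Q=\partial\log p$ and $\Sigma=Q+\ell$. Integration by parts in that coordinate gives
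$$\mathbb E[\psi\Sigma]=-\mathbb E[\partial\psi]\tag{13}$$
whenever $\psi$ and $\partial\psi$ are bounded and continuous on the support of $\pi_\epsilon$.

By (8), $\mathbb E[Q\ell]=0$ and $\mathbb EQ^2=\gamma\,\mathbb E[Q\,\partial\kappa]$. By Lemma 2 and (12), $\mathbb E(\partial\kappa)^2\le4\lambda_j$. Applying (13) to $\psi=\partial\kappa$ gives
$$\mathbb EQ^2=-\gamma\,\mathbb E[\partial^2\kappa+\ell\,\partial\kappa]\le\gamma\Big(5+\frac{2\sqrt{10\lambda_j}}{\eta_j}\Big).$$
The first two relations in (12) now imply
$$\mathbb E\Sigma^2=\mathbb EQ^2+\mathbb E\ell^2\le\frac{C\sqrt{\lambda_j}}{\epsilon\eta_j}.\tag{14}$$

**Step 6: The lower bound.** Write $\Sigma^x,\Sigma^y$ for the two scores in Step 5. Let $u$ be a smooth function of finitely many coordinates, bounded together with its gradient, and set $\psi(x,y)=y_j-u(x+sy)$. Then $(\partial_{y_j}-s\,\partial_{x_j})\psi=1$, so (13) gives
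$$1=-\mathbb E[\psi\,(\Sigma^y-s\Sigma^x)].$$
By Cauchy–Schwarz and (14),
$$\mathbb E\psi^2\ge\frac{c\,\epsilon\,\eta_j}{(1+s^2)\sqrt{\lambda_j}}.$$
Such functions $u$ are dense in $L^2(\mathrm{Law}(X+sY))$. Taking the infimum over $u$, summing over $j\le N$, and using (12) and (9), we get $\mathcal E_s\ge c\,r(\epsilon)/(1+s^2)$. By (1),
$$V_t(\pi_\epsilon)\ge\frac{c\,r(\epsilon)}{\sigma_t^2+t^2}\ge\frac c2\,r(\epsilon)\qquad\text{for every }t\in[0,1].$$
The measure $\nu$ does not depend on $t$, which completes the proof. ∎
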